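# Almost Invertible, Far from Linear: How Wide Must a Next-Token Predictor Be to Fit Latent Concepts?

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu et al. (2026a) model text as generated by discrete latent concepts with $\ell$ joint configurations. They assume that the context and the next token determine the configuration up to an error $\epsilon$. Under further conditions, they argue that next-token representations are approximately affine in the $\ell$ log-posteriors. We ask what approximate invertibility delivers by itself, allowing arbitrary representations. We prove that the worst-case excess cross-entropy of the best softmax predictor of width $d$ is a staircase. For $\epsilon=\ell^{-\beta}$ with $\beta\ge4$, and $d=\ell^{\alpha}$ with $\alpha>1$ not an integer, it equals $\ell^{1+o(1)}\epsilon^{\lfloor\alpha\rfloor}$. We also show that: 1) features combining $r$ posterior probabilities have optimal worst-case loss $\Theta_r(\ell\epsilon^r)$ when $\epsilon\le1/\ell$, 2) the best coordinatewise transformations of the posterior have vanishing worst-case loss exactly when $\ell\epsilon\to0$, and 3) the total variation condition of Liu et al. weakens the lower bounds by at most logarithmic factors. The matching lower bound is built from a quantum-proof randomness extractor.

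## 1 Introduction

The last hidden state of a language model often encodes interpretable concepts linearly. Liu et al. (2026a) offer an explanation in a discrete latent variable model. Its distinctive assumption is *approximate invertibility*: given the context $x$ and the next token $y$, one latent configuration $c$ has posterior probability $1-\epsilon$. Their conclusion is that an optimal representation satisfies

$$f(x)\approx \mathbf A\,[\log p(c\mid x)]_c+\mathbf b. \tag{1}$$

Equation (1) says that $\ell$ numbers suffice for prediction through a softmax, and that each can be computed from a single posterior probability.

Their derivation also uses a total variation (TV) condition and a coverage condition, and they ask whether the TV condition can be replaced or relaxed. The coverage condition is the more restrictive one. In the limit they take, it makes the logits that identify the representation independent of the context (Sec. 5). It is therefore natural to keep only their central assumption.

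*How well can a representation of a given width predict the next token, if all we know is that the latent model is approximately invertible?*

The table summarizes our answers. A predictor has *order* $r$ if each of its features depends on at most $r$ posterior probabilities. The constant $\eta>0$ is absolute.

| Predictors | Range of $\epsilon$ | Optimal worst-case excess loss |
|---|---|---|
| Width $\ell^\alpha$, with $\alpha>1$ not an integer | $\epsilon=\ell^{-\beta}$, $\beta\ge 4$ | $\ell^{1+o(1)}\epsilon^{\lfloor\alpha\rfloor}$ |
| Order $r$, any width | $\epsilon\le1/\ell$ | $\Theta_r(\ell\epsilon^r)$ |
| Width at most $\eta\epsilon\ell^2/\log^2\ell$ | $2/\ell\le\epsilon\le1/4$ | $\Omega(1)$ |

**Contributions.** Sec. 2 formulates the minimax problem. Sec. 3 gives the staircase law, with an explicit predictor and two families of hard models. Sec. 4 derives the limits on representation theorems of the form (1). Sec. 5 examines the TV and coverage conditions. To our knowledge, no earlier width bound for softmax predictors is stated in terms of approximate invertibility. Appendix A discusses related work, and Appendices C–G contain the proofs.

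## 2 Setup: Latent Concepts and Softmax Predictors

Contexts, tokens and latent configurations range over finite sets, and each has positive probability. Following Liu et al. (2026a), the model is

$$p(x,y)=\sum_{c=1}^{\ell}p(c)\,p(x\mid c)\,p(y\mid c).$$

For $k$ binary concepts, $\ell=2^k$. We write

$$\pi_c(x)=p(c\mid x),\qquad \Lambda=\sum_y\max_c p(y\mid c)\in[1,\ell].$$

Throughout, $\ell\ge2$ and $0<\epsilon\le1/4$. Logarithms are natural unless a base is shown.

**Definition 2.1.** The model is *$\epsilon$-invertible* if $\max_c p(c\mid x,y)\ge1-\epsilon$ whenever $p(x,y)>0$.

**Definition 2.2.** A predictor of *width* $d$ is a conditional distribution

$$q(y\mid x)\propto\exp\big(f(x)^\top g(y)+g_0(y)\big),$$

with arbitrary $f(x),g(y)\in\mathbb R^d$ and $g_0(y)\in\mathbb R$. It has *order* $r$ if each coordinate of $f(x)$ is a function of at most $r$ of the numbers $\pi_c(x)$. Its excess cross-entropy is

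$$\mathcal L(q)=\mathbb E_x\,\mathrm{KL}\big(p(\cdot\mid x)\,\|\,q(\cdot\mid x)\big).$$

We set $\mathcal E(\ell,\epsilon,d)=\sup_p\inf_q\mathcal L(q)$. Here $p$ ranges over $\epsilon$-invertible models with at most $\ell$ configurations, and $q$ over predictors of width at most $d$.

**Remark 2.3.** After $\mathbf A$ and $\mathbf b$ are absorbed into $g$ and $g_0$, the right side of (1) gives a predictor of width $\ell$ and order 1. If all its logits were within $t$ of those of an exact predictor, Hoeffding's lemma would give $\mathcal L\le t^2/2$. Our lower bounds on the loss therefore also bound the error in (1), measured in logits.

## 3 Theory: A Staircase Law for the Excess Loss

Below, $r\ge1$ is an integer. The constants $C_r,\eta_r>0$ and the meaning of "large $\ell$" depend only on $r$.

**Theorem 3.1 (Staircase law).** *There is a constant $C_r$ such that the following hold for large $\ell$, with $Q=\exp(C_r(\log\log\ell)^3)$.*

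*(a) If $d\ge C_r(\ell\log(1/\epsilon))^r$, then $\mathcal E(\ell,\epsilon,d)\le C_r\,\ell\epsilon^r$.*

*(b) If $\epsilon\le\ell^{-1-3/r}$ and $d\le\ell^{r+1}/Q$, then $\mathcal E(\ell,\epsilon,d)\ge \ell\epsilon^r/Q$.*

*In particular, for fixed $\beta\ge4$ and fixed non-integer $\alpha>1$,*

$$\mathcal E(\ell,\ell^{-\beta},\ell^{\alpha})=\ell^{\,1-\beta\lfloor\alpha\rfloor+o(1)}\qquad(\ell\to\infty).$$

In this regime, widening from $\ell^{1.01}$ to $\ell^{1.99}$ gains only a factor $\ell^{o(1)}$. Widening further to $\ell^{2.01}$ multiplies the loss by about $\epsilon$.

Part (a) follows from a bound that holds for every context and token.

**Theorem 3.2 (An explicit predictor).** *Let $B\ge1$ be an integer and $\gamma=\epsilon/(1-\epsilon)$. Every $\epsilon$-invertible model has a predictor of order $r$ and width at most $4(rB\ell)^r$ such that*

$$p(y\mid x)\le\big(1+4\Lambda\gamma^{rB/(B+1)}\big)\,q(y\mid x)\quad\text{for all }x,y.$$

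*For $B=\lceil r\log(1/\gamma)\rceil$, this gives $\mathcal L(q)\le4e\Lambda\gamma^r$.*

A second lower bound covers every $\epsilon$. It also applies to predictors of bounded order and unlimited width.

**Theorem 3.3 (A lower bound for every $\epsilon$).** *Let $\ell$ be large, and let $h$ be an integer with $2\le h\le\min(\ell/2,1/\epsilon)$. There is an $\epsilon$-invertible model with at most $\ell$ configurations, with $\Lambda=h$ and $\max_c\pi_c(x)\ge1-h\epsilon$ for all $x$, in which*

$$\mathcal L(q)\ge\eta_r\,h\epsilon^r$$

*for every predictor that has order $r$ or has width at most $\eta_r\ell^{r+1}/(h\log^{r+1}\ell)$.*

**Remark 3.4 (Where the steps come from).** Approximate invertibility says that one term dominates $\sum_c\pi_c(x)p(y\mid c)$. Sort the terms into levels of size roughly $1,\epsilon,\epsilon^2,\dots$. The first occupied level contains exactly one term, so a product of level counts locates it. Each additional level costs a factor of about $\ell$ in width and gains a factor $\epsilon$ in loss.

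The main difficulty is to keep the prefactor $\ell$ across a whole step. In our hard models, this prefactor arises when the top level occupies about a $1/\ell$ fraction of the tokens. Sparse patterns can often be compressed, which is why Theorem 3.3 trades loss against width through $h$. For Theorem 3.1(b), we use an extractor to build a sparse top level that resists compression.

## 4 Theory → Insights: Limits of Log-Posterior Linearity

**Corollary 4.1 (Interaction order).** *For large $\ell$ and $\epsilon\le1/\ell$, the optimal worst-case loss of order-$r$ predictors, with no limit on width, is $\Theta_r(\ell\epsilon^r)$.*

Replacing the logarithm in (1) by any number of other functions of individual posterior probabilities therefore cannot beat $\ell\epsilon$ by more than a constant factor. Each further power of $\epsilon$ requires features that combine one more configuration.

**Corollary 4.2 (How small $\epsilon$ must be).** *Let $\ell\to\infty$, with $\epsilon$ depending on $\ell$. The optimal worst-case loss of order-1 predictors tends to zero if and only if $\ell\epsilon\to0$. Moreover, there is an absolute constant $\eta>0$ such that, for large $\ell$ and $2/\ell\le\epsilon\le1/4$,*

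$$\mathcal E\big(\ell,\ \epsilon,\ \eta\epsilon\ell^2/\log^2\ell\big)\ge\eta .$$

For $k$ binary concepts, a guarantee of the form (1) that rests only on approximate invertibility needs $\epsilon=o(2^{-k})$. At $\epsilon=2^{-k/2}$, even an arbitrary representation of width $2^{1.49k}$ can lose a constant number of nats.

Liu et al. also consider contexts that nearly determine the concepts by themselves. The staircase persists in that case.

**Corollary 4.3 (Informative contexts).** *Let $\ell$ be large and*

$$C_r(\ell\log(1/\epsilon))^r\le d\le\eta_r\ell^{r+1}/(2\log^{r+1}\ell).$$

*Among $\epsilon$-invertible models with $\Lambda\le2$ and $\max_c\pi_c(x)\ge1-2\epsilon$ for all $x$, the optimal worst-case loss at width $d$ is $\Theta_r(\epsilon^r)$.*

## 5 Theory → Assumptions: The TV and Coverage Conditions

Liu et al. identify the representation from the log-odds of anchor tokens $y$ against a reference token $y_0$. For these tokens, their two conditions are

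$$\mathrm{TV}\big(p(\cdot\mid y),p(\cdot\mid y_0)\big)=o(1/|\log\epsilon|),\qquad \sup_c\Big|\log\frac{p(c\mid x,y)}{p(c\mid x,y_0)}\Big|\le\delta,$$

where TV compares posteriors over $c$. Their approximation is taken as $\epsilon,\delta\to0$.

**Proposition 5.1.**

*(a) In a strictly positive model, coverage implies that $\log\frac{p(y\mid x)}{p(y_0\mid x)}$ is within $\delta$ of a number independent of $x$.*

*(b) For any $\tau\in(0,1)$, an $\epsilon$-invertible model can be extended by one configuration and one context so that all token posteriors are within TV distance $\tau$. The extension is $\epsilon$-invertible. Its optimal loss, at each width and at each order, is at least $\tau$ times the original one.*

*(c) Up to constants depending on $r$, the loss bounds in Theorems 3.1(b) and 3.3 also hold in models with all $p(c\mid x)$ and $p(y\mid c)$ positive.*

By (a), a constant representation already matches the anchor log-odds to within $\delta$, and $\delta$ is itself a term in the error bound of Liu et al. Our hard models lie outside this regime, so they limit extensions of their theorem without contradicting it. By (b), with $\tau=\log^{-2}(1/\epsilon)$, imposing the TV condition costs our lower bounds only a logarithmic factor. By (c), the bounds do not depend on infinite log-posteriors.

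## 6 Conclusion

Approximate invertibility does make a latent concept model compressible into a softmax. For polynomially small $\epsilon\le\ell^{-4}$, the optimal rate is one power of $\epsilon$ for each whole power of $\ell$ in width. Representations built from individual posterior probabilities, including log-posteriors, can reach at most the first step. The later steps require interactions among latent configurations.

# Appendix

## A Related Work

**Linear representations of concepts.** The model and the parameter $\epsilon$ are due to Liu et al. (2026a). Liu et al. (2026b) use a log-posterior description for concept extraction, assuming that the concepts have vanishing entropy given the context. Garg et al. (2026) bound how many features can be stored and read linearly. We study the prediction loss, and our width bounds assume nothing about the features.

**The softmax bottleneck.** Yang et al. (2018) observed that exact prediction requires width comparable to the rank of the log-probability matrix. Ganea et al. (2019) related this bottleneck to cross-entropy. Zucchet et al. (2026) relate the required width to the number of possible next tokens. Our bounds depend on the latent structure, and the upper bound is independent of the vocabulary and support sizes.

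**Dimension bounds for maxima.** Jayaram (2026), Jayaram et al. (2026) and Agarwal et al. (2026) use the pattern matrices of Sherstov (2011) to separate maximum-type similarities from inner products. They measure entrywise error or preservation of rankings. Our hard models also use pattern-matrix indexing. Cross-entropy, however, permits large negative logit errors on rare entries, so we need a weighted average-case argument.

**Tools.** Lemma D.2 belongs to the study of rigidity and average Kolmogorov widths (Malykhin, 2022; Malykhin and Ryutin, 2024), and we include it as a tool. The top level in Appendix F is an instance of the clique versus independent set matrix of Yannakakis (1991). Berta et al. (2014) give matrix formulations of quantum-proof extraction, and Cheng and Wu (2026) relate it to matrix sampling. Lemma F.2 is a lower-tail statement in that spirit, proved with a trace-inverse potential as in Batson et al. (2012). Lemma F.3 is a block form of the reweighting ideas of Forster (2002) and Cohen et al. (2015).

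## B Limitations

For $\epsilon>\ell^{-1-3/r}$, our bounds on $\mathcal E$ along the $r$-th step can differ by a factor $O_r(\ell)$. We do not determine that factor, or the transitions near integer powers of $\ell$. The upper bound uses invertibility at every pair $(x,y)$, and does not cover invertibility on average.

The lower bounds are worst-case and use vocabularies exponential in $\ell$. The widths considered are at least about $\ell$, which is realistic only for small groups of concepts. The results concern expressive power, and we make no empirical claim about trained language models.

## C Proof of Theorem 3.2

Let $\omega(y)=\max_cp(y\mid c)$ and $\kappa_c(y)=p(y\mid c)/\omega(y)\in[0,1]$. Put

$$P_c=\pi_c(x)\kappa_c(y),\qquad K=\sum_cP_c=\frac{p(y\mid x)}{\omega(y)}.$$

When $K>0$ we have $p(c\mid x,y)=P_c/K$. The mode $c^*$ therefore satisfies $\sum_{c\ne c^*}P_c\le\gamma P_{c^*}$, where $\gamma\le1/3$.

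**Locating the mode.** Set $\theta=\gamma^{1/(B+1)}$ and $\sigma=\theta^B\ge\gamma$. Define

$$t_c=\lfloor\log_\theta\pi_c(x)\rfloor+\lfloor\log_\theta\kappa_c(y)\rfloor,\qquad s_c=\lfloor t_c/B\rfloor,$$

with both equal to $\infty$ if $P_c=0$. For $P_c>0$ we have $\theta^{t_c+2}<P_c\le\theta^{t_c}$. For $c\ne c^*$, the inequality $P_c\le\theta^{B+1}P_{c^*}$ then gives $t_c\ge t_{c^*}+B$. Hence $s_c>s_{c^*}$.

Let $G_{c,s}=\mathbf 1[s_c=s]$ and

$$S_{c,s}=G_{c,s}\prod_{s'=0}^{s-1}\Big(1-\sum_{c'}G_{c',s'}\Big).$$

If $s<s_{c^*}$, then $G_{c,s}=0$. If $s>s_{c^*}$, then the factor with $s'=s_{c^*}$ vanishes. If $s=s_{c^*}$, then the product is 1. Thus $S_{c,s}=\mathbf 1[c=c^*,\ s=s_{c^*}]$. When $K=0$, all $S_{c,s}$ vanish.

**The logits.** Let $T_j$ be the degree-$j$ Taylor polynomial of $\log(1+\rho)$ at zero, with $T_0=0$. Put $\rho_c=\sum_{c'\ne c}P_{c'}/P_c$ and $K_0=(1+\gamma)\sigma^r$. Define

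$$L=\log K_0+\sum_{s=0}^{r-1}\sum_cS_{c,s}\Big[\log\frac{P_c}{K_0}+\gamma^{r-s}+T_{r-1-s}(\rho_c)\Big], \tag{2}$$

where a summand is zero if $G_{c,s}=0$.

If $K=0$ or $s_{c^*}\ge r$, then $e^L=K_0\ge K$. Otherwise let $s=s_{c^*}<r$. Since $0\le\rho_{c^*}\le\gamma$, the Taylor error is at most $\gamma^{r-s}$. So

$$0\le L-\log K\le2\gamma^{r-s}\le2/3.$$

Using $e^t-1\le3t/2$ on $[0,2/3]$ and $K\le(1+\gamma)\sigma^s$, we get $e^L-K\le3\gamma^{r-s}K\le3K_0$. In both cases,

$$K\le e^L\le K+4\sigma^r.$$

Take $q(y\mid x)\propto\omega(y)e^{L}$. Its normalizer is at most $1+4\Lambda\sigma^r$, and $\omega e^L\ge p(y\mid x)$. This is the claimed pointwise bound. If $B\ge r\log(1/\gamma)$, then $\sigma^r\le e\gamma^r$, which gives the loss bound.

**Width and order.** For $s<r$, split $G_{c,s}$ according to the value of $\lfloor\log_\theta\pi_c(x)\rfloor$. This writes it as a sum of at most $(s+1)B$ products of a function of $\pi_c(x)$ and a function of $y$. Each product is supported where $\pi_c,\kappa_c>0$.

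Fix $s$ and expand the corresponding part of (2) into products of a function of $x$ and a function of $y$:

- The choice of $c$ and of a term of $G_{c,s}$ has at most $rB\ell$ possibilities.
- Each of the other $s$ factors of $S_{c,s}$ has at most $1+(r-1)B\ell\le rB\ell$ terms.
- The bracket has at most $2+\sum_{j=1}^{r-1-s}\ell^j\le2\ell^{r-1-s}$ terms.

Each resulting term involves at most $1+s+(r-1-s)=r$ posterior probabilities. The total number of terms is at most

$$2\ell^r\sum_{s=0}^{r-1}(rB)^{s+1}\le4(rB\ell)^r.$$

The remaining term $\log(K_0\omega(y))$ is the bias. ∎

## D A Family of Hard Models

**Construction.** Let $F$ be a $0/1$ matrix on $\mathcal A\times\mathcal V$ whose ones are partitioned into at most $\ell/2$ rectangles. Put $n=\lfloor\ell/(4r)\rfloor$. Contexts and tokens are

$$x=(a,i,u)\in\mathcal A\times[n]^r\times\{\pm1\}^r,\qquad y=(v,z)\in\mathcal Y=\mathcal V\times\{\pm1\}^{r\times n}.$$

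Contexts are uniformly distributed. In Appendices D–F, all expectations over these variables, *including tokens*, are uniform.

Set $F_0=F(a,v)$ and $F_s=\mathbf 1[z_{s,i_s}=u_s]$ for $1\le s\le r$. Define

$$K(x,y)=\sum_{s=0}^r\epsilon^sF_s+\tfrac12\epsilon^r(1-F_r),\qquad p(y\mid x)=\frac{K(x,y)}{|\mathcal Y|\,Z(a)}.$$

The normalizer is

$$Z(a)=\mathbb E_vF(a,v)+\zeta,\qquad \zeta=\tfrac12\sum_{s=1}^r\epsilon^s+\tfrac14\epsilon^r\le\epsilon.$$

We can write $K=\sum_cX_c(x)Y_c(y)$ with at most $\ell/2+2rn\le\ell$ nonnegative terms:

- Level 0 has one term for each rectangle of $F$.
- Level $s\ge1$ has one term for each $(j,w)\in[n]\times\{\pm1\}$. Its factors are $Y_c=\mathbf 1[z_{s,j}=w]$ and $X_c=\epsilon^s\mathbf 1[i_s=j,u_s=w]$.
- At level $r$, we add $\frac12\epsilon^r\mathbf 1[i_r=j,u_r=-w]$ to $X_c$.

Taking $p(y\mid c)\propto Y_c(y)$ and $\pi_c(x)=X_c(x)\,\mathbb E Y_c/Z(a)$ defines a latent model with $p(c\mid x,y)=X_cY_c/K$.

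At each $(x,y)$, at most one term per level is nonzero. If the first occupied level is $s<r$, its term equals $\epsilon^s$, while $K\le\epsilon^s/(1-\epsilon)$. Otherwise only the level-$r$ term is nonzero. So the model is $\epsilon$-invertible.

**From loss to low-rank approximation.** Let $\phi(t)=e^{-t}-1+t$. On $[0,\infty)$ it is convex and increasing, and $\phi(t)\ge\min(t,t^2)/3$. For a predictor $q$, define

$$\Psi_i(z)=\prod_{s=1}^r z_{s,i_s},\qquad \Gamma_y(a,i)=\mathbb E_u\big[u_1\cdots u_r\log q(y\mid a,i,u)\big].$$

**Lemma D.1.** *If $q$ has width $d$, all $\Gamma_y$ lie in one subspace of dimension at most $d+1$. There are numbers $\mu_0,\mu_1$, depending only on $r$ and $\epsilon$, with*

$$|\mu_0|\ge0.4\cdot2^{-r},\qquad|\mu_0-\mu_1|\ge0.4\cdot2^{-r},\qquad|\mu_1|\le\epsilon^r,$$

*such that the errors $e_y(a,i)=\Gamma_y(a,i)-\mu_{F(a,v)}\Psi_i(z)$ satisfy*

$$Z_{\max}\,\mathcal L(q)\ge\mathbb E\Big[\big(F(a,v)+\tfrac12\epsilon^r\big)\,\phi(|e_y(a,i)|)\Big],\qquad Z_{\max}=\max_aZ(a). \tag{3}$$

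*Proof.* The signed average over $u$ removes the bias. The signed averages of the $d$ features and of the log-normalizer of $q$ span the required subspace.

Apply the same signed average to $\log p(y\mid x)$, and substitute $w_s=u_sz_{s,i_s}$. The result is $\mu_{F(a,v)}\Psi_i(z)$. Here $\mu_t=\mathbb E_w[w_1\cdots w_r\log K]$, with $K$ evaluated at $F_0=t$ and $F_s=(1+w_s)/2$. Summing over $w_r$ first gives

$$2^r\mu_t=\sum_{F_1,\dots,F_{r-1}}\pm\log\frac{J+\epsilon^r}{J+\epsilon^r/2},\qquad J=\sum_{s=0}^{r-1}\epsilon^sF_s.$$

The term with $J=0$ has absolute value $\log2$ and occurs only for $t=0$. For each $0\le s<r$, there are $2^{r-1-s}$ patterns $(F_0,\dots,F_{r-1})$ whose first one is at position $s$. Each contributes at most $\epsilon^{r-s}/2$ in absolute value. Together they contribute at most $\frac14\sum_{j\ge1}(2\epsilon)^j\le\frac14$. Since $\log2-\frac14>0.4$, the first two bounds follow. The third follows by keeping only $s=0$.

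Let $\Delta=\log(q/p)$. Since $p(\cdot\mid x)$ has full support, $\sum_yp(y\mid x)(e^\Delta-1)=0$. Hence

$$\mathcal L(q)=\mathbb E_{x,y}\Big[\frac KZ\,(e^\Delta-1-\Delta)\Big].$$

We have $K\ge F+\epsilon^r/2$ and $e^\Delta-1-\Delta\ge\phi(|\Delta|)$. Also $|e_y(a,i)|\le\mathbb E_u|\Delta|$. Jensen's inequality gives (3). ∎

**Random sign tensors are far from small subspaces.** We use two published results.

- *Reweighting* (Cohen et al., 2015, Lemma 1). Let $V\subseteq\mathbb R^N$ be a subspace and $\theta>0$. There is a diagonal matrix $W$ with entries in $[0,1]$, at most $\dim V/\theta$ of them different from 1, such that the orthogonal projection onto $WV$ has all diagonal entries at most $\theta$.
- *Hypercontractivity* (O'Donnell, 2014, Theorem 9.21). A polynomial $P$ of degree at most $k$ in independent uniform signs satisfies $\|P\|_{L^t}\le(t-1)^{k/2}\|P\|_{L^2}$ for $t\ge2$.

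Write $\operatorname{dist}_1$ and $\operatorname{dist}_2$ for distances in the unnormalized 1-norm and 2-norm. Put

$$\operatorname{rig}_k(N)=\frac{N}{32\log_2^k(2N)}.$$

**Lemma D.2.** *Let $\Psi\in\{\pm1\}^N$, $N\ge2$, be the tensor product of $k$ independent uniform sign vectors. If $\dim V\le\operatorname{rig}_k(N)$, then $\operatorname{dist}_1(\Psi,V)\ge N/6$ with probability at least $1/2$.*

*Proof.* Put $t=\log_2(2N)$ and $\theta=1/(16t^k)$. Take $W$ from the reweighting result, so at least $N/2$ of its diagonal entries equal 1. Let $\Pi$ be the orthogonal projection onto $WV$.

The coordinates of $\Psi$ are orthonormal monomials of degree $k$. Thus $\mathbb E(\Pi\Psi)_j^2=\Pi_{jj}\le\theta$, and $\|(\Pi\Psi)_j\|_{L^t}\le1/4$. By Markov's inequality and a union bound, $\|\Pi\Psi\|_\infty\le1/2$ with probability at least $1-N2^{-t}=1/2$.

On this event, $\psi=W(I-\Pi)\Psi$ is orthogonal to $V$. It satisfies $\|\psi\|_\infty\le3/2$ and $\langle\psi,\Psi\rangle\ge\frac12\operatorname{tr}W\ge N/4$. Every $w\in V$ therefore has

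$$\tfrac32\|\Psi-w\|_1\ge\langle\psi,\Psi-w\rangle\ge N/4.\qquad∎$$

## E Proof of Theorem 3.3

Let $b=\lfloor\ell/(2h)\rfloor$. Use the construction of Appendix D with

$$\mathcal A=[b]\times[h],\qquad\mathcal V=[h]^b,\qquad F((j,t),v)=\mathbf 1[v_j=t].$$

There is one rectangle per row, so there are $bh\le\ell/2$ rectangles. The normalizer is the constant $Z=1/h+\zeta\le2/h$. The level-0 configuration of a context has posterior $1/(1+h\zeta)\ge1-h\epsilon$. At every token, the largest emission probability is $h/|\mathcal Y|$, so $\Lambda=h$.

**A difference at level 0.** Generate $v$ as follows. Independently for each $j$, draw a uniform ordered pair $(t_j^+,t_j^-)$ of distinct elements of $[h]$ and a uniform sign $\xi_j$. Set $v_j=t_j^{\xi_j}$. Then $v$ is uniform. Given $v$, the unused element of the $j$-th pair is uniform on $[h]\setminus\{v_j\}$.

Condition on the pairs, and define

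$$\widetilde\Gamma_y(j,i)=\Gamma_y((j,t_j^+),i)-\Gamma_y((j,t_j^-),i).$$

These vectors lie in a subspace $\widetilde V\subseteq\mathbb R^N$, with $N=bn^r$, that does not depend on $(\xi,z)$. If $q$ has width $d$, we may take $\dim\widetilde V\le d+1$.

Suppose instead that $q$ has order $r$. Since $Z$ is constant, each $\pi_c(x)$ depends on only one of the $r+1$ blocks $a,(i_1,u_1),\dots,(i_r,u_r)$. Each feature therefore ignores some block, and the difference in that block removes it. Only the log-normalizer remains, so we may take $\dim\widetilde V\le1$.

We have $\frac{\ell}{4h}(\frac{\ell}{8r})^r\le N\le\ell^{r+1}$. For small $\eta_r$ and large $\ell$, both cases give $\dim\widetilde V\le\operatorname{rig}_{r+1}(N)$.

**The loss.** With $e^\pm=e_y((j,t_j^\pm),i)$, we have

$$\widetilde\Gamma_y(j,i)=(\mu_1-\mu_0)\,\xi_j\Psi_i(z)+e^+-e^-.$$

Lemma D.2, with $k=r+1$, gives

$$\mathbb E\big(|e^+|+|e^-|\big)\ge|\mu_1-\mu_0|/12\ge2^{-r}/30.$$

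After averaging over the pairs, one of these two errors is taken at a uniform entry with $F=1$. The other is taken at a uniform entry with $F=0$. By Jensen's inequality,

$$\mathbb E[\phi(|e|)\mid F=1]+\mathbb E[\phi(|e|)\mid F=0]\ge2\phi(2^{-r}/60).$$

Finally, $\Pr(F=1)=1/h\ge\epsilon^r$ and $\Pr(F=0)\ge1/2$. Inequality (3) yields

$$\mathcal L(q)\ge\tfrac14\,\phi(2^{-r}/60)\,h\epsilon^r.\qquad∎$$

## F Proof of Theorem 3.1

Part (a) is Theorem 3.2 with $\Lambda\le\ell$ and $\gamma\le4\epsilon/3$. The last assertion follows from (a) and (b) with $r=\lfloor\alpha\rfloor$. We now prove (b).

### F.1 The top level

The following is Corollary 5.4 of De et al. (2012), with error $1/4$. Their Definitions 2.1 and 3.2 are written out in matrix form, and $\|\cdot\|_{\rm tr}$ is the trace norm.

**Theorem F.1 (De et al.).** *There is an absolute constant $C_0$ with the following property. Let $M\ge2$ and $|\mathcal A|\ge C_0M$ be powers of two. Then there is a map $\mathrm{Ext}:\mathcal A\times[D]\to[M]$, with $\log D\le C_0(\log\log|\mathcal A|)^3$, such that*

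$$\frac1D\sum_{j=1}^D\sum_{w=1}^M\Big\|\sum_{a:\,\mathrm{Ext}(a,j)=w}\rho_a-\frac{\rho}{M}\Big\|_{\rm tr}\le\frac12\operatorname{tr}\rho$$

*whenever $\rho=\sum_a\rho_a$ and $0\preceq\rho_a\preceq\rho/(C_0M)$ for all $a$.*

Put $\bar D=\exp(C_0(\log\log(\ell^2))^3)$ and $b=\lceil\log_2(48\ell^{r+1})\rceil$. Let $M$ be the largest power of two at most $\ell/(2\bar D)$. Let $|\mathcal A|$ be the largest power of two at most $M^2/(4b^2)$. Set

$$R=\frac{|\mathcal A|}{C_0M}-1.$$

For large $\ell$, Theorem F.1 applies with $D\le\bar D$, and $M/(16C_0b^2)\le R\le M$.

Let $\mathcal C=[D]\times[M]$. For $c=(j,w)$, write $a\sim c$ if $\mathrm{Ext}(a,j)=w$. For each $a$, a uniform $c$ satisfies $a\sim c$ with probability exactly $1/M$.

Take $\mathcal V=\mathcal C^b$. Call $v$ *clean* if no $a$ satisfies $a\sim v_t$ for two different indices $t$. A union bound gives

$$\Pr(v\text{ is not clean})\le\frac{|\mathcal A|b^2}{2M^2}\le\frac18.$$

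Define

$$F(a,v)=\mathbf 1[v\text{ is clean}]\sum_{t=1}^b\mathbf 1[a\sim v_t]\in\{0,1\}.$$

Its ones are partitioned by the rectangles $\{a:a\sim c\}\times\{\text{clean }v\text{ containing }c\}$. There are at most $DM\le\ell/2$ of them. We use this $F$ in Appendix D. Then $Z_{\max}\le b/M+\epsilon\le2b/M$.

### F.2 Two matrix lemmas

The first lemma says that the few rows selected by a random $v$ control every direction, provided no single row is too large.

**Lemma F.2.** *Let $m\le\ell^{r+1}$. Let $H_a$ be $m\times m$ matrices with $\mathbb E_aH_a=I$ and $0\preceq H_a\preceq(R+1)I$. Put $\bar H_c=M\,\mathbb E_a\big[\mathbf 1[a\sim c]H_a\big]$. With probability at least $7/8$ over $v$,*

$$\sum_{t=1}^b\bar H_{v_t}\succeq\frac{I}{48m}.$$

*Proof.* For any $\rho\succ0$, apply Theorem F.1 to $\rho_a=\rho^{1/2}H_a\rho^{1/2}/|\mathcal A|$. This gives

$$\mathbb E_c\big\|\rho^{1/2}\bar H_c\rho^{1/2}-\rho\big\|_{\rm tr}\le\tfrac12\operatorname{tr}\rho. \tag{4}$$

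Let $U_t=I/(48m)+\sum_{j\le t}\bar H_{v_j}$ and $\Phi_t=\operatorname{tr}U_t^{-1}$. Put $\rho=U_t^{-1}$ and $\sigma=\rho^{1/2}\bar H_{v_{t+1}}\rho^{1/2}$. Then

$$\begin{aligned}\Phi_{t+1}&=\operatorname{tr}\big[\rho(I+\sigma)^{-1}\big]\\&=\operatorname{tr}\big[\sigma(I+\sigma)^{-1}\big]+\operatorname{tr}\big[(\rho-\sigma)(I+\sigma)^{-1}\big]\\&\le m+\|\rho-\sigma\|_{\rm tr}.\end{aligned}$$

Since $v_{t+1}$ is independent of $U_t$, inequality (4) gives $\mathbb E\Phi_{t+1}\le m+\frac12\mathbb E\Phi_t$. We have $\Phi_0=48m^2$ and $2^b\ge48m$, so $\mathbb E\Phi_b\le3m$.

With probability at least $7/8$, we have $\Phi_b\le24m$, and hence $U_b\succeq I/(24m)$. Subtracting $U_0$ proves the lemma. ∎

The second lemma arranges the required bound on rows, at the price of a small exceptional subspace for each $a$.

**Lemma F.3.** *Let $A_a\in\mathbb R^{N\times m}$ for $a\in\mathcal A$, and let $\lambda>0$. There are matrices $\Sigma_a\succ0$, with mean $S=\mathbb E_a\Sigma_a$, and subspaces $V_a\subseteq\mathbb R^N$ such that:*

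1. *$\Sigma_a\preceq(R+1)S$ and $\Sigma_a\preceq A_a^\top A_a+\lambda I$.*
2. *$\mathbb E_a\dim V_a\le2m/R$.*
3. *$\operatorname{dist}_2(A_ag,V_a)^2\le R\,g^\top Sg$ for all $a$ and $g$.*

*Proof.* For $S\succ0$, define

$$\Sigma_a(S)=\lambda I+A_a^\top\big(I+A_aS^{-1}A_a^\top/R\big)^{-1}A_a.$$

This matrix lies between $\lambda I$ and $\lambda I+A_a^\top A_a$. The continuous map $S\mapsto\mathbb E_a\Sigma_a(S)$ therefore preserves the compact convex set $\{\lambda I\preceq S\preceq\lambda I+\mathbb E_aA_a^\top A_a\}$. By Brouwer's theorem it has a fixed point $S$. Set $\Sigma_a=\Sigma_a(S)$ and $B_a=A_aS^{-1/2}$.

The eigenvalues of $S^{-1/2}(\Sigma_a-\lambda I)S^{-1/2}$ are $\nu/(1+\nu/R)$, where $\nu$ ranges over the eigenvalues of $B_a^\top B_a$. They are at most $R$. Together with $\lambda I\preceq S$, this proves (1).

Let $V_a$ be spanned by the left singular vectors of $B_a$ with $\nu>R$. Each such vector contributes at least $R/2$ to the trace of the matrix above. The mean of that trace over $a$ is at most $m$, which proves (2).

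Finally, $A_ag=B_aS^{1/2}g$, and the remaining singular values of $B_a$ are at most $\sqrt R$. This proves (3). ∎

### F.3 The lower bound

Let $N=n^r$. Suppose that $q$ has width $d$, with

$$m:=d+1\le\tfrac14R\operatorname{rig}_r(N).$$

For suitable $C_r$ and large $\ell$, this covers every $d\le\ell^{r+1}/Q$. It also implies $m\le MN\le\ell^{r+1}$. Put $\eta=10^{-5}4^{-r}$, and suppose for a contradiction that

$$Z_{\max}\mathcal L(q)\le\eta\,\epsilon^r. \tag{5}$$

**Step 1: the entries with $F=1$ control all entries.** By Lemma D.1, we can write $\Gamma_y(a,\cdot)=A_ag_y$ with $A_a\in\mathbb R^{N\times m}$. Choose $\lambda>0$ such that $\lambda\|g_y\|^2\le\epsilon^r$ for all of the finitely many tokens. Apply Lemma F.3, and then Lemma F.2 with $H_a=S^{-1/2}\Sigma_aS^{-1/2}$.

Call $v$ *good* if it is clean and satisfies the conclusion of Lemma F.2. This has probability at least $3/4$. For good $v$,

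$$S\preceq48mM\,\mathbb E_{a'}\big[F(a',v)\Sigma_{a'}\big].$$

Parts 1 and 3 of Lemma F.3 then give, for every $a$ and every $y=(v,z)$ with $v$ good,

$$\frac1N\operatorname{dist}_2\big(\Gamma_y(a,\cdot),V_a\big)^2\le48mMR\Big(\mathbb E_{a',i}\big[F(a',v)\Gamma_y(a',i)^2\big]+\epsilon^r\Big). \tag{6}$$

**Step 2: the entries with $F=1$ are small.** Let $\chi_y=\mathbb E_{a,i}[F(a,v)\phi(|e_y(a,i)|)]$. By (3), (5) and Markov's inequality, $\Pr(\chi_y>\epsilon^r)\le\eta$.

Suppose that $\chi_y\le\epsilon^r$. The hypothesis of part (b) is $\epsilon^r\le\ell^{-r-3}$. Every entry with $F(a,v)=1$ therefore satisfies

$$\phi(|e_y(a,i)|)\le|\mathcal A|N\epsilon^r\le1/\ell<1/3.$$

At these entries, $|e_y|\le1$, and so $e_y^2\le3\phi(|e_y|)$. It follows that

$$\mathbb E_{a,i}\big[F\,\Gamma_y^2\big]\le2\mu_1^2+6\chi_y\le7\epsilon^r.$$

If $v$ is also good, the right side of (6) is at most $384M^3N\epsilon^r\le384(M/\ell)^3=o(1)$. By Cauchy–Schwarz,

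$$\frac1N\operatorname{dist}_1\big(\Gamma_y(a,\cdot),V_a\big)=o(1)\quad\text{uniformly in }a. \tag{7}$$

**Step 3: the entries with $F=0$ are predicted badly.** By part 2 of Lemma F.3, at least half of all $a$ have $\dim V_a\le\operatorname{rig}_r(N)$. The subspaces $V_a$ do not depend on the token. By Lemma D.2, the event

$$\operatorname{dist}_1(\Psi(z),V_a)\ge N/6 \tag{8}$$

has probability at least $1/4$ over $(a,z)$. It is independent of $v$.

Consider the event that (8) holds, $v$ is good, $\chi_y\le\epsilon^r$ and $F(a,v)=0$. For large $\ell$, its probability is at least

$$\frac14\cdot\frac34-\eta-\frac bM\ge\frac18.$$

On this event, $e_y(a,\cdot)=\Gamma_y(a,\cdot)-\mu_0\Psi(z)$. By (7) and (8),

$$\mathbb E_i|e_y(a,i)|\ge|\mu_0|/6-o(1)\ge2^{-r}/20.$$

Jensen's inequality and (3) give

$$Z_{\max}\mathcal L(q)\ge\frac{\epsilon^r}{2}\cdot\frac18\,\phi(2^{-r}/20)\ge\frac{4^{-r}\epsilon^r}{19200}>\eta\epsilon^r,$$

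which contradicts (5). Therefore

$$\mathcal L(q)\ge\frac{\eta M\epsilon^r}{2b}\ge\frac{\ell\epsilon^r}{Q}$$

for suitable $C_r$. ∎

## G Proofs for Sections 4 and 5

**Corollaries 4.1–4.3.** All upper bounds follow from Theorem 3.2. The lower bounds follow from Theorem 3.3 with these choices:

- For Corollary 4.1, take $h=\lfloor\ell/2\rfloor$.
- For Corollary 4.2, take $r=1$ and $h=\lfloor\min(\ell/2,1/\epsilon)\rfloor$. The loss is $\Omega(\min(\ell\epsilon,1))$. If $\epsilon\ge2/\ell$, then $h=\lfloor1/\epsilon\rfloor$, which gives the stated width.
- For Corollary 4.3, take $h=2$. ∎

**Proposition 5.1(a).** Fix any $c$. Bayes' rule gives

$$\log\frac{p(c\mid x,y)}{p(c\mid x,y_0)}=\log\frac{p(y\mid c)}{p(y_0\mid c)}-\log\frac{p(y\mid x)}{p(y_0\mid x)}.$$

The left side has absolute value at most $\delta$. The first term on the right does not depend on $x$.

**Proposition 5.1(b).** Multiply the original prior by $\tau$. Add a configuration $c_0$ of prior $1-\tau$. It emits a new context of its own, and a token drawn from the original marginal $p(y)$.

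Then $p(c_0\mid y)=1-\tau$ for every token, which gives the TV bound. Given an original context, all conditional distributions are unchanged. The new context determines $c_0$. So invertibility is preserved, and the original contexts contribute $\tau$ times their original loss.

**Proposition 5.1(c).** Build the hard model with $\epsilon/2$. Add $t>0$ to every factor $X_c$ and $Y_c$, and renormalize, keeping contexts uniform. Since the original $K$ is positive, the joint law and the posteriors $p(c\mid x,y)$ converge as $t\to0$. For small $t$, the new model is strictly positive and $\epsilon$-invertible.

Its joint law is pointwise at least $1-o(1)$ times the original one. The cross-entropy of every predictor is therefore at least $1-o(1)$ times its original value, uniformly over predictors. The conditional entropy also converges, so the lower bounds on excess loss persist.

For the claim about order, $\sum_cX_c(x)$ is constant in the model of Appendix E. The perturbed normalizer is therefore still constant. Each perturbed posterior probability still depends on one block, which is the only property of order that Appendix E uses. ∎
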